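\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Sharp Penalty Factor $\kappa^{1-p}$ for Schatten-$p$ Regularization of Strongly Convex Losses: Reweighted Nuclear Norm Minimization and Matching NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how closely an efficient method can approach the global minimum of $f(X)+\lambda\|X\|_p^p$, where $0\le p<1$ and $f$ is smooth and strongly convex with condition number $\kappa>1$. Call a matrix $b$-optimal if its objective value is at most $\min_Z\{f(Z)+b\lambda\|Z\|_p^p\}$. We show that the threshold is exactly $b=\kappa^{1-p}$. For every larger $b$, an iteratively reweighted nuclear norm method followed by one thresholding step finds a $b$-optimal matrix with logarithmically many singular value decompositions. Its weights on zero singular values are frozen at an explicit level. For every smaller $b$ the task is NP-hard, even for least squares losses. We obtain the corresponding sharp threshold for all nondecreasing concave penalties with a convex derivative. For nonnegative losses of the same type, we determine the usual approximation ratio, $\kappa^{(1-p)/(2-p)}$, up to a factor of $8$. We also show that the threshold for enlarging the rank in rank-constrained strongly convex minimization is exactly $\kappa$.
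\end{abstract}

\section{Introduction}
Our subject is the nonconvex matrix optimization problem
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{X\in\R^{m\times n}}F(X):=f(X)+R(X),\qquad R(X):=\sum_{i=1}^m g(\sigma_i(X)),
\end{equation}
where $m\le n$, the loss $f$ is smooth, and $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ are the singular values of $X$. The main example is $g(x)=\lambda x^p$ with $\lambda>0$ and $p\in[0,1)$. It gives the Schatten-$p$ penalty $R(X)=\lambda\|X\|_p^p$, which we read as $\lambda\Rank(X)$ when $p=0$.

Iteratively reweighted nuclear norm (IRNN) methods treat \eqref{P} by repeatedly replacing $R$ with a weighted sum $\sum_iw_i\sigma_i(X)$. For the Schatten-$p$ penalty the usual weights are $w_i=\lambda p(\sigma_i+\epsilon_i)^{p-1}$, with perturbations $\epsilon_i>0$. Wang, Wang and Yang \cite{WWY} proposed to send $\epsilon_i$ to zero on the positive singular values and to freeze it on the zero ones. They argued that shrinking the latter perturbations too quickly may lead to poor local minimizers. Their analysis gives finite identification of the rank of the limit, and convergence to a critical point.

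Criticality alone does not measure the quality of a solution. For $p<1$, the zero matrix is a local minimizer of \eqref{P} whatever the smooth loss is. Two questions therefore remain. How good a solution can reweighting guarantee if the frozen level is chosen well? Can any other efficient method guarantee more? We measure quality as follows.

\begin{definition}[$b$-optimality]
A matrix $\hat X$ is $b$-optimal for \eqref{P} if
\[
f(\hat X)+R(\hat X)\le f(Z)+b\,R(Z)\qquad\text{for all }Z\in\R^{m\times n}.
\]
We call $b$ the penalty factor.
\end{definition}

The case $b=1$ is global optimality. The loss keeps the coefficient one, so the notion does not change when a constant is added to $f$. Guarantees of this form are familiar from Lagrangian approximation algorithms \cite{JV}.

In this paper we answer both questions for $\mu$-strongly convex, $L$-smooth losses, with $\kappa=L/\mu$. Reweighting with a suitable frozen weight, followed by one thresholding step, achieves every penalty factor above $\kappa^{1-p}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a factor below $\kappa^{1-p}$.

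\subsection{Related Work}

\textbf{IRNN-type algorithms.} The weighted subproblem and the convergence of IRNN to stationary points are studied in \cite{LuZhang,LTYL}. Rates under the Kurdyka--{\L}ojasiewicz property are given in \cite{WWY} and, for proximal gradient methods, in \cite{Shen}. Statistical guarantees for concave spectral penalties, such as \cite{GuiGu}, assume a low-rank ground truth and a penalty whose concavity is dominated by the restricted curvature of the loss. We assume no ground truth, and the Schatten-$p$ penalty has unbounded concavity.

\textbf{Convex envelopes.} The surrogate that we minimize is the quadratic envelope of a multiple of $g$. This construction is developed by Larsson and Olsson \cite{LO} and Carlsson \cite{Carlsson}; see also \cite{CGO}. Its slope at zero is the threshold level used by Zhang and Zhang \cite{ZZ}. What we add is the choice of the multiple, the resulting guarantee for \eqref{P}, and the proof that this guarantee cannot be improved.

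\textbf{Rank-constrained minimization.} Iterative hard thresholding matches the best loss at rank $r$ by using rank $O(\kappa^2r)$ \cite{JTK}. Liu and Barber \cite{LB} reduced this to about $2\kappa r$, which is optimal within their class of thresholding algorithms. Our treatment of a rank cap follows these works. For sparse vectors, Axiotis and Sviridenko \cite{AS} conjectured that no polynomial-time algorithm improves the linear dependence on $\kappa$. Lin, Mirrokni and Woodruff \cite{LMW} excluded factors $O(\kappa^{1-\gamma})$, $\gamma>0$, for restricted condition numbers, under a form of the small-set expansion hypothesis.

\textbf{Hardness.} Regression with $\ell_p$ and other concave penalties is strongly NP-hard, also with certain additive errors allowed \cite{CGWY,CGWWYY}. These results do not locate a threshold in terms of $\kappa$. Our reduction starts from the subspace encoding of smooth label cover of Guruswami, Raghavendra, Saket and Wu \cite{GRSW}, also used by Bri\"et, Regev and Saket \cite{BRS}. We compose it with a mixture of biased product measures at many scales. This step is what gives the exact constant for quadratic losses.

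\subsection{Contribution}
For the Schatten-$p$ penalty and a $\mu$-strongly convex, $L$-smooth loss with $\mu<L$, our results are the following.
\begin{itemize}
\item For every $b>\kappa^{1-p}$, a reweighted nuclear norm method returns a $b$-optimal matrix after an explicit, logarithmic number of iterations (Theorem~\ref{thm:alg}). Under restricted strong convexity and smoothness, the same inequality holds against all $Z$ of sufficiently low rank.
\item For every $b<\kappa^{1-p}$, finding a $b$-optimal matrix is NP-hard, already for least squares (Theorem~\ref{thm:hard}). Both theorems hold for all penalties in Definition~\ref{def:adm}, with the threshold \eqref{eq:const}.
\item For nonnegative losses, every ratio $F(\hat X)/\min F$ above $\kappa^{(1-p)/(2-p)}$ can be guaranteed. Every ratio below one eighth of this value is NP-hard (Theorems~\ref{thm:alg} and~\ref{thm:ratio}).
\item For every $b>\kappa$, rank $\lceil br\rceil$ suffices to match the best rank-$r$ loss to any accuracy. For every $b<\kappa$, doing so with rank $br$ is NP-hard (Corollaries~\ref{cor:rankalg} and~\ref{cor:rankhard}). The hardness also holds for sparse vectors, so the barrier conjectured in \cite{AS} follows from $\mathrm P\ne\mathrm{NP}$.
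\end{itemize}
We count the cost of our algorithm in gradient evaluations, exact singular value decompositions (SVDs) and scalar minimizations. The hardness results concern rational data in the Turing model, with $g,\mu,L$ fixed.

\subsection{Notation and Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. We use the inequalities of Mirsky and von Neumann \cite{HJ},
\begin{equation}\label{eq:mirsky}
\|\bm\sigma(X)-\bm\sigma(Y)\|_2\le\|X-Y\|_F,\qquad \langle X,Y\rangle\le\sum_i\sigma_i(X)\sigma_i(Y).
\end{equation}

\begin{definition}[Admissible penalty]\label{def:adm}
A function $g:[0,\infty)\to[0,\infty)$ is admissible if $g(0)=0$ and, on $(0,\infty)$, it is positive and has a nonnegative, nonincreasing and convex derivative. A jump at zero is allowed.
\end{definition}

The rank, Schatten-$p$, logarithmic, Geman, Laplace and minimax concave penalties are admissible. SCAD is not. For admissible $g$, the quotient $g(x)/x$ is positive and nonincreasing. For $0<c\le L$, set
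\[
\omega_g(c):=\inf_{x>0}\Big\{\frac{g(x)}x+\frac{cx}2\Big\}>0,\qquad
b(c):=\sup_{x>0}\frac{\omega_g(L)x-cx^2/2}{g(x)}.
\]
Thus $b(c)$ is the least $\theta$ for which $\omega_{\theta g}(c)\ge\omega_g(L)$. The two constants in our results are
\begin{equation}\label{eq:const}
b^*:=b(\mu),\qquad \alpha^*:=\omega_g(L)/\omega_g(\mu).
\end{equation}
For $g(x)=\lambda x^p$, the infimum is attained at $x=(2\lambda(1-p)/c)^{1/(2-p)}$. Hence $\omega_g(c)=C_p(\lambda c^{1-p})^{1/(2-p)}$, where $C_p$ depends only on $p$, and
\[
b^*=\kappa^{1-p},\qquad \alpha^*=\kappa^{(1-p)/(2-p)}.
\]

Finally, we recall smooth label cover. An instance consists of a regular graph $(V,E)$, label sets $[A]$ and $[B]$, and a map $\pi_{e,v}:[A]\to[B]$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V\to[A]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$.

\begin{theorem}[Smooth label cover \cite{GRSW}, in the form stated in \cite{BRS}]\label{thm:slc}
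For every $\zeta>0$ there is an integer $d$, and for every $\gamma>0$ there are then integers $A,B$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies fewer than $\zeta|E|$ edges. This holds for instances such that:
\begin{itemize}
\item[(i)] for each $v$ and distinct $i,i'\in[A]$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;
\item[(ii)] every preimage $\pi_{e,v}^{-1}(j)$ has at most $d$ elements;
\item[(iii)] every set of $s|V|$ vertices spans at least $s^2|E|/2$ edges.
\end{itemize}
\end{theorem}

\section{Proposed Reweighted Nuclear Norm Algorithm with Frozen Weights}
In this section we describe the surrogate penalty, the weighted subproblem and the final thresholding step. Sections 2 and 3 use the following assumption.

\begin{assumption}\label{asm}
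The penalty $g$ is admissible and $f$ is differentiable. There are $K\in[m]$ and $0<\mu<L$ such that, for all $X,Z$ of rank at most $K$,
\[
\frac\mu2\|Z-X\|_F^2\le f(Z)-f(X)-\langle\nabla f(X),Z-X\rangle\le\frac L2\|Z-X\|_F^2 .
\]
\end{assumption}

For $K=m$ this is ordinary strong convexity and smoothness. Smaller $K$ allows underdetermined losses, as in matrix sensing. The method is stated in Algorithm~\ref{alg}.

\begin{algorithm}[htbp]
\caption{Reweighted nuclear norm minimization with frozen weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta\in(0,1)$, $\theta\ge1$, and a number of iterations $T\ge1$.
\STATE Set $\nu=(1-\eta)\mu$, $\beta=L+4\mu/\eta$, $X^0=0$, and $\rho=Q_\nu(\theta g)$ as in \eqref{eq:env}.
\FOR{$k=0,\dots,T-1$}
\STATE Compute the weights $w_i^k=\rho'(\sigma_i(X^k))$, $i\in[m]$.
\STATE Compute $X^{k+1}$ by \eqref{eq:step}.
\ENDFOR
\STATE Return the matrix $\hat X$ obtained from $X=X^T$ by \eqref{eq:round}.
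\end{algorithmic}
\end{algorithm}

\subsection{A Surrogate with a Finite Weight at Zero}
Fix $c>0$ and let $h(x)=g(x)/x+cx/2$. The identity
\begin{equation}\label{eq:quot}
\frac{g(x)}x=\frac{g(0+)}x+\int_0^1g'(sx)\,ds
\end{equation}
shows that $g(x)/x$, and hence $h$, is convex on $(0,\infty)$. Let $t$ be the largest minimizer of $h$, and put $t=0$ if there is none. In both cases $h$ is nondecreasing on $(t,\infty)$ and $h(t+)=\omega_g(c)$. We call $t$ the contact point and define
\begin{equation}\label{eq:env}
(Q_cg)(x):=\begin{cases}\omega_g(c)x-cx^2/2,&0\le x\le t,\\ g(x),&x>t.\end{cases}
\end{equation}

\begin{lemma}[Properties of the surrogate]\label{lem:env}
Let $g$ be admissible and $0<c'\le c\le L$. Then the following statements hold.
\begin{itemize}
\item[(i)] $Q_cg\le g$. The derivative of $Q_cg$ on $[0,\infty)$ is nonnegative, nonincreasing and $c$-Lipschitz, and it equals $\omega_g(c)$ at zero. The function $(Q_cg)(x)+cx^2/2$ is convex.
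\item[(ii)] $1\le b(c)\le b(c')\le(c/c')\,b(c)<\infty$.
\item[(iii)] If $\theta\ge1$ and $\omega_{\theta g}(c)\ge\omega_g(L)$, then $Q_Lg\le Q_c(\theta g)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The inequality $Q_cg\le g$ follows from the definition of $\omega_g(c)$. If $t>0$, then $h'(t)=0$, so the two pieces in \eqref{eq:env} have the same value and derivative at $t$. If $t=0$, then $g(0+)=0$ and $g'(0+)=\omega_g(c)$. The derivative is therefore continuous and nonincreasing. It is nonnegative because it equals $g'$ beyond $t$.

The function $(Q_cg)(x)+cx^2/2$ is linear on $[0,t]$. Beyond $t$ it equals $xh(x)$, a product of nonnegative, nondecreasing convex functions. Hence it is convex, which also gives the Lipschitz bound.

(ii) For $c=L$, the quotient defining $b(c)$ is at most $1$. It tends to $1$ as $x$ decreases to the contact point, so $b(L)=1$. Clearly $b(\cdot)$ is nonincreasing. For $x=(c/c')x'\ge x'$ we have
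\[
\omega_g(L)x-\frac{c'x^2}2=\frac c{c'}\Big(\omega_g(L)x'-\frac{c(x')^2}2\Big)\le\frac c{c'}\,b(c)g(x).
\]
This proves the upper bound, and taking $c=L$ gives finiteness.

(iii) Let $t_0$ and $t_1$ be the contact points of $Q_Lg$ and $Q_c(\theta g)$, and let $\omega_1=\omega_{\theta g}(c)$. For $x\ge t_1$ we have $Q_c(\theta g)=\theta g\ge Q_Lg$. For $x\le\min\{t_0,t_1\}$ the claim follows from $\omega_1\ge\omega_g(L)$ and $c\le L$.

For $t_0<x<t_1$ we must show that $g(x)/x+cx/2\le\omega_1$. The left side is convex by \eqref{eq:quot}. Its limit at $t_0$ is at most $\omega_g(L)\le\omega_1$. Its value at $t_1$ is at most $\theta g(t_1)/t_1+ct_1/2=\omega_1$. The claim follows.
\end{proof}

\begin{remark}
For the Schatten-$p$ penalty with $p>0$, every zero singular value receives the same finite weight $\rho'(0)$. Every singular value above the contact point receives the unperturbed weight $\theta\lambda p\sigma_i^{p-1}$. These are the two limiting behaviors sought in \cite{WWY}. Here the weights are interpolated linearly between them, and the frozen level is fixed in advance by the curvature bounds. Indeed, $\theta=b(\nu)$ gives $\rho'(0)=\omega_g(L)$.
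\end{remark}

\subsection{Subproblem Solution}
Let $Y^k=X^k-\nabla f(X^k)/\beta$ have the SVD $\sum_{i=1}^m y_iu_iv_i^\top$, with $y_1\ge\dots\ge y_m$. We set
\begin{equation}\label{eq:step}
X^{k+1}=\sum_{i=1}^m x_iu_iv_i^\top,\qquad
x_i=\begin{cases}(y_i-w_i^k/\beta)_+,&i\le K,\\0,&i>K.\end{cases}
\end{equation}
The weights are nondecreasing in $i$, so $x_i=\sigma_i(X^{k+1})$. As in \cite{LuZhang}, Mirsky's inequality and coordinatewise minimization show that $X^{k+1}$ solves
\begin{equation}\label{eq:sub}
\min_{\Rank(X)\le K}\ \frac\beta2\|X-Y^k\|_F^2+\sum_iw_i^k\sigma_i(X).
\end{equation}

\subsection{The Final Thresholding Step}
For $y\ge0$, define
\[
\psi(y):=\min_{z\ge0}\Big\{\frac L2(z-y)^2+g(z)\Big\}.
\]
The minimum is attained because $g$ is lower semicontinuous. Given $X$ of rank at most $K$, take the SVD $X-\nabla f(X)/L=\sum_iy_iu_iv_i^\top$ and put
\begin{equation}\label{eq:round}
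\hat X=\sum_{i\le K}z_iu_iv_i^\top,\qquad\text{where $z_i$ attains the minimum in }\psi(y_i).
\end{equation}

\begin{proposition}\label{prop:round}
Suppose Assumption~\ref{asm} holds, and let $f_X=f(X)-\|\nabla f(X)\|_F^2/(2L)$. Then
\begin{equation}\label{eq:roundbound}
F(\hat X)\le f_X+\sum_{i\le K}\psi(y_i)+\sum_{i>K}\frac L2y_i^2\le f(X)+\sum_i(Q_Lg)(\sigma_i(X)).
\end{equation}
\end{proposition}

\begin{proof}
Write $Y=X-\nabla f(X)/L$. Assumption~\ref{asm} gives
\begin{equation}\label{eq:model}
f(W)\le f_X+\frac L2\|W-Y\|_F^2\qquad\text{whenever }\Rank(W)\le K,
\end{equation}
with equality at $W=X$. Taking $W=\hat X$ proves the first inequality.

Next, $\psi(y)\le\frac L2(x-y)^2+(Q_Lg)(x)$ for all $x,y\ge0$. This is clear at $x=0$ and from the contact point on, where $Q_Lg=g$. Between zero and the contact point the right side is affine in $x$, so the inequality holds there too. Apply it with $x=\sigma_i(X)$ and $y=y_i$ for $i\le K$. Since $\sigma_i(X)=0$ for $i>K$, the middle expression in \eqref{eq:roundbound} is at most
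\[
f_X+\frac L2\|\bm\sigma(X)-\bm\sigma(Y)\|_2^2+\sum_i(Q_Lg)(\sigma_i(X)).
\]
Mirsky's inequality and the equality case of \eqref{eq:model} finish the proof.
\end{proof}

\section{Convergence Analysis}
The analysis uses the auxiliary function and the constant
\[
\Phi(X):=f(X)+\sum_i\rho(\sigma_i(X)),\qquad \Lambda:=\frac\beta{\eta\mu}=\frac\kappa\eta+\frac4{\eta^2}.
\]
We compare the iterates with the matrices in the set
\[
\mathcal C:=\begin{cases}\R^{m\times n},&K=m,\\ \{Z:\Rank(Z)\le K/(1+64\Lambda^2)\},&K<m.\end{cases}
\]

\begin{lemma}[Global decrease]\label{lem:dec}
Suppose Assumption~\ref{asm} holds, and let $\{X^k\}$ be generated by Algorithm~\ref{alg}. Then the following statements hold.
\begin{itemize}
\item[(i)] The sequence $\{\Phi(X^k)\}$ is nonincreasing.
\item[(ii)] For all $Z\in\mathcal C$ and $k\ge1$,
\[
\Phi(X^k)\le\Phi(Z)+\frac\beta2\Big(1-\frac1{2\Lambda}\Big)^k\|Z\|_F^2 .
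\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\beta\ge L$, and $\rho$ is concave. Hence the objective of \eqref{eq:sub}, shifted by a constant, majorizes $\Phi$ on the matrices of rank at most $K$ and equals $\Phi$ at $X^k$. Since $X^{k+1}$ minimizes it, $\Phi(X^{k+1})\le\Phi(X^k)$.

(ii) Put $d_k=\|X^k-Z\|_F$, $s=\|X^{k+1}-X^k\|_F$ and $G=\beta(Y^k-X^{k+1})$. Then $\nabla f(X^k)=\beta(X^k-X^{k+1})-G$. The two bounds in Assumption~\ref{asm} yield
\begin{align}
f(X^{k+1})-f(Z)&\le\langle\nabla f(X^k),X^{k+1}-Z\rangle+\frac L2s^2-\frac\mu2d_k^2\notag\\
&=\frac{\beta-\mu}2d_k^2-\frac\beta2d_{k+1}^2-\frac{\beta-L}2s^2+\langle G,Z-X^{k+1}\rangle.\label{eq:three}
\end{align}
In the notation of \eqref{eq:step}, $G=\sum_i\gamma_iu_iv_i^\top$ with $\gamma_i=\beta(y_i-x_i)$. Define $\gamma_i^0=\rho'(x_i)$ if $x_i>0$, and $\gamma_i^0=\min\{\beta y_i,\rho'(0)\}$ if $x_i=0$. Split $G=G_0+G_1+G_2$, where
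\[
G_0=\sum_i\gamma_i^0u_iv_i^\top,\quad
G_1=\sum_{i\le K}(\gamma_i-\gamma_i^0)u_iv_i^\top,\quad
G_2=\sum_{i>K}(\gamma_i-\gamma_i^0)u_iv_i^\top .
\]
We bound the three contributions in turn.

The numbers $\gamma_i^0+\nu x_i$ are nonnegative and nonincreasing in $i$. They are subgradients at $x_i$ of the convex function $\tilde\rho(x)=\rho(x)+\nu x^2/2$ on $[0,\infty)$. By von Neumann's inequality,
\[
\langle G_0+\nu X^{k+1},Z-X^{k+1}\rangle\le\sum_i(\gamma_i^0+\nu x_i)(\sigma_i(Z)-x_i)\le\sum_i\big[\tilde\rho(\sigma_i(Z))-\tilde\rho(x_i)\big].
\]
Equivalently,
\begin{equation}\label{eq:G0}
\langle G_0,Z-X^{k+1}\rangle\le\sum_i\big[\rho(\sigma_i(Z))-\rho(x_i)\big]+\frac\nu2d_{k+1}^2.
\end{equation}

Let $i\le K$. If $x_i=0$, then $\gamma_i=\beta y_i\le w_i^k\le\rho'(0)$, so $\gamma_i=\gamma_i^0$. If $x_i>0$, then $\gamma_i=\rho'(\sigma_i(X^k))$, so $|\gamma_i-\gamma_i^0|\le\nu|\sigma_i(X^k)-x_i|$. Mirsky's inequality gives $\|G_1\|_F\le\mu s$, and therefore
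\begin{equation}\label{eq:G1}
\langle G_1,Z-X^{k+1}\rangle\le\mu s\,d_{k+1}\le\frac{2\mu}\eta s^2+\frac{\eta\mu}8d_{k+1}^2 .
\end{equation}

If $K=m$, then $G_2=0$. Otherwise let $r=\Rank(Z)$. For $i>K$ we have $\gamma_i\le\beta y_K\le\beta x_K+\rho'(0)$, so $\|G_2\|_{\rm op}\le\beta x_K$. Consequently,
\begin{equation}\label{eq:G2}
\langle G_2,Z-X^{k+1}\rangle\overset{(a)}{\le}\beta x_K\sqrt r\,d_{k+1}\overset{(b)}{\le}\beta\sqrt{\frac r{K-r}}\,d_{k+1}^2\overset{(c)}{\le}\frac{\eta\mu}8d_{k+1}^2 .
\end{equation}
For $(a)$, compress $Z-X^{k+1}$ to the singular vectors with index $i>K$. This removes $X^{k+1}$ and leaves a matrix of rank at most $r$. Inequality $(b)$ holds because $d_{k+1}^2\ge(K-r)x_K^2$ by \eqref{eq:mirsky}, and $(c)$ holds because $Z\in\mathcal C$.

Insert \eqref{eq:G0}--\eqref{eq:G2} into \eqref{eq:three}. With $\beta'=\beta-\mu+\eta\mu/2\le\beta$, we obtain
\begin{equation}\label{eq:onestep}
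\Phi(X^{k+1})-\Phi(Z)\le\frac{\beta-\mu}2d_k^2-\frac{\beta'}2d_{k+1}^2\le\frac{\beta'}2\Big[\Big(1-\frac1{2\Lambda}\Big)d_k^2-d_{k+1}^2\Big].
\end{equation}
If $\Phi(X^k)\le\Phi(Z)$, there is nothing to prove. Otherwise $\Phi(X^j)>\Phi(Z)$ for all $j\le k$, by (i). Then \eqref{eq:onestep} gives $d_j^2\le(1-\frac1{2\Lambda})^j\|Z\|_F^2$ for $j\le k$. Applying \eqref{eq:onestep} at index $k-1$ proves (ii).
\end{proof}

\subsection{Global Approximation Guarantee}
After finitely many iterations, the error term in Lemma~\ref{lem:dec} can be absorbed into the penalty. This gives our first main result.

\begin{theorem}\label{thm:alg}
Suppose Assumption~\ref{asm} holds. Let $D>0$ satisfy $D\ge2\|\nabla f(0)\|_F/\mu$, and let $\hat X$ be returned by Algorithm~\ref{alg} with
\[
T\ge\max\Big\{1,\ 2\Lambda\log\frac{\beta D^2}{2\eta\,g(D)}\Big\}.
\]
Then the following statements hold for every $Z\in\mathcal C$.
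\begin{itemize}
\item[(i)] If $\theta=b(\nu)$, then
\[
F(\hat X)\le f(Z)+\Big(\frac{b^*}{1-\eta}+\eta\Big)R(Z).
\]
In particular, when $K=m$, every penalty factor $b>b^*$ is achieved for small $\eta$.
\item[(ii)] If $\theta=1$ and $f\ge0$, then $F(\hat X)\le\frac{1+\eta}{1-\eta}\,\alpha^*F(Z)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:finite}
\Phi(X^T)\le f(Z)+(\theta+\eta)R(Z).
\end{equation}
If $f(Z)>f(0)$, this follows from $\Phi(X^T)\le\Phi(0)=f(0)$. If $f(Z)\le f(0)$, Assumption~\ref{asm} gives $\|Z\|_F\le D$. Since $g(x)/x^2$ is nonincreasing, $R(Z)\ge g(D)\|Z\|_F^2/D^2$. By the choice of $T$, the error term in Lemma~\ref{lem:dec}(ii) is then at most $\eta R(Z)$. Together with $\rho\le\theta g$, this proves \eqref{eq:finite}.

(i) We have $\theta\ge1$ and $\omega_{\theta g}(\nu)\ge\omega_g(L)$. Lemma~\ref{lem:env}(iii) gives $Q_Lg\le\rho$, so Proposition~\ref{prop:round} gives $F(\hat X)\le\Phi(X^T)$. Finally, $\theta\le b^*/(1-\eta)$ by Lemma~\ref{lem:env}(ii).

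(ii) Let $\alpha=\omega_g(L)/\omega_g(\nu)$. The function $\omega_g(c)$ is nondecreasing and $\omega_g(c)/c$ is nonincreasing. Hence $1\le\alpha\le L/\nu$ and $\alpha\le\alpha^*/(1-\eta)$. Also $\omega_{\alpha g}(\alpha\nu)=\omega_g(L)$, so Lemma~\ref{lem:env}(iii) gives $Q_Lg\le Q_{\alpha\nu}(\alpha g)=\alpha\rho$. Proposition~\ref{prop:round} and $f\ge0$ now yield $F(\hat X)\le\alpha\Phi(X^T)$, and \eqref{eq:finite} completes the proof.
\end{proof}

\subsection{Rank Control}
For the rank penalty, the frozen weight can be tuned so that the output has a prescribed maximal rank.

\begin{corollary}\label{cor:rankalg}
Let $f$ be $\mu$-strongly convex and $L$-smooth. Let $b>\kappa$, $r\ge1$, $q=\lceil br\rceil\le m$ and $\varepsilon>0$. Bisection over the frozen weight finds $\tilde X$ with
\[
\Rank(\tilde X)\le q,\qquad f(\tilde X)\le\min_{\Rank(Z)\le r}f(Z)+\varepsilon .
\]
For fixed $\mu,L,b$, it uses $O\big(\log^2(2+m(1+\|\nabla f(0)\|_F)(1+1/\varepsilon))\big)$ gradients and SVDs.
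\end{corollary}

\begin{proof}
Take $K=m$, $\nu=L/b$ and $\theta=b$. For $w>0$, use the rank penalty with $\lambda=w^2/(2L)$. Then $\rho'(x)=(w-\nu x)_+$ and $\psi(y)=\min\{Ly^2/2,\lambda\}$. Write $\Phi_w$ for the auxiliary function, and put $\Phi_0=f$.

For any $X$, let $y_i=y_i(X)$ be the singular values of $X-\nabla f(X)/L$, and let $\tilde X$ be a best rank-$q$ approximation of that matrix. Put $e=|Ly_q^2/2-\lambda|$. Then $\psi(y_i)\ge\lambda-e$ for $i\le q$, and $\psi(y_i)\ge Ly_i^2/2-e$ for $i>q$. By \eqref{eq:model}, \eqref{eq:roundbound} and $Q_Lg\le\rho$, we get $f(\tilde X)+q\lambda\le\Phi_w(X)+me$. If $\Rank(Z)\le r$, then $\min\Phi_w\le f(Z)+q\lambda$. Therefore
\begin{equation}\label{eq:bisect}
f(\tilde X)\le f(Z)+\big(\Phi_w(X)-\min\Phi_w\big)+me .
\end{equation}

It remains to make the last two terms small. The scalar function $\rho(x)+\nu x^2/2$ is convex and nondecreasing, so its sum over the singular values is convex. Thus $\Phi_w$ is $(\mu-\nu)$-strongly convex. Moreover, $\Phi_w-\Phi_{w'}$ is $\sqrt m\,|w-w'|$-Lipschitz. Hence the minimizer $X_w$ is Lipschitz in $w$, with constant $\sqrt m/(\mu-\nu)$. It follows that
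\[
\chi(w):=L\,y_q(X_w)-w
\]
is $O(\sqrt m)$-Lipschitz. Clearly $\chi(0)\ge0$. At $\bar w=\|\nabla f(0)\|_{\rm op}$, the bound $\rho(x)\ge\bar wx-\nu x^2/2$ and strong convexity give $X_{\bar w}=0$, so $\chi(\bar w)\le0$.

Fix $\delta>0$. Since $\|X_w\|_F\le2\|\nabla f(0)\|_F/\mu$, Lemma~\ref{lem:dec} provides, in logarithmically many iterations, a matrix $X$ with $\Phi_w(X)-\min\Phi_w\le\delta$ and $|Ly_q(X)-w-\chi(w)|\le\delta$. Bisect $[0,\bar w]$ using these values, and stop when $|Ly_q(X)-w|\le2\delta$. Until then every computed sign is correct, so the search stops after logarithmically many steps. At that point $e\le2\delta(\bar w+\delta)/L$. A choice of $\delta$ of order $\min\{1,\varepsilon\}/(m(1+\bar w))$ in \eqref{eq:bisect} proves the claim.
\end{proof}

\section{Optimality Analysis Under $\mathrm P\ne\mathrm{NP}$}
In this section we show that $b^*$ cannot be lowered, even for least squares. We first prove that it is hard to detect a nearly $0/1$ vector in a subspace. We then make that subspace the low-curvature eigenspace of a quadratic loss.

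\subsection{Flat Vectors in a Subspace}
The next lemma is the decoding argument of \cite{GRSW,BRS}. We include the proof for completeness.

\begin{lemma}\label{lem:decode}
Fix $\delta,\varepsilon\in(0,1)$ and $M\ge1$. Call a vector $a$ peaked if $\|a\|_\infty>\delta$ and $\|a\|_2\le M$. There is an integer $A$ such that, given a finite set $V$ and a rational subspace $\mathcal H\subset(\R^A)^V$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textup{YES:} $\mathcal H$ contains an element $(a_v)$ in which every $a_v$ is a standard basis vector.
\item[] \textup{NO:} in every element $(a_v)$ of $\mathcal H$, at most $\varepsilon|V|$ of the $a_v$ are peaked.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:slc} with $\zeta=\varepsilon^2\delta^4/(64M^4)$. This fixes $d$. Put $M_1=16d^2M^2/\delta^2$ and $\gamma=\varepsilon^2/(4M_1^2)$. Define $\mathcal H$ by the equations
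\begin{equation}\label{eq:consistent}
\sum_{i\in\pi_{e,u}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}a_v(i)\qquad\text{for all }e=\{u,v\}\in E,\ j\in[B].
\end{equation}
A labeling that satisfies all edges gives the element required in the YES case.

Suppose that some element of $\mathcal H$ is peaked on a set $V_0$ of more than $\varepsilon|V|$ vertices. For $v\in V_0$, let
\[
I_v=\{i:|a_v(i)|\ge\delta/2\},\qquad I'_v=\{i:|a_v(i)|\ge\delta/(4d)\}.
\]
Then $1\le|I_v|\le4M^2/\delta^2$ and $|I'_v|\le M_1$. Call an edge $e$ inside $V_0$ good if $\pi_{e,v}$ is injective on $I'_v$ at both endpoints $v$. By properties (i) and (iii) in Theorem~\ref{thm:slc}, there are at least $(\varepsilon^2/2-\gamma M_1^2)|E|=\varepsilon^2|E|/4$ good edges.

Let $e=\{u,v\}$ be good. Choose $i$ with $|a_u(i)|>\delta$, and let $j=\pi_{e,u}(i)$. Each sum in \eqref{eq:consistent} has at most one term of modulus at least $\delta/(4d)$. By property (ii), its other terms contribute at most $\delta/4$ in total. The left sum therefore has modulus at least $3\delta/4$, and the right sum has a term of modulus at least $\delta/2$. So some pair of labels in $I_u\times I_v$ satisfies $e$.

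Label each $v\in V_0$ independently and uniformly from $I_v$. Each good edge is satisfied with probability at least $\delta^4/(16M^4)$. Hence some labeling satisfies at least $\zeta|E|$ edges, which is excluded in the second case of Theorem~\ref{thm:slc}.
\end{proof}

We now map each $a_v$ to a linear combination of biased bits. With a single bias, a vector with many small entries gives a nearly Gaussian variable. Such a variable has a constant share of its energy at one order of magnitude, which is enough to lower the objective. We therefore mix many biases. A basis vector still has almost all its energy at magnitude one, while a vector with small entries has its energy divided among many magnitudes.

\begin{theorem}[Flat vectors]\label{thm:flat}
Fix $\varepsilon\in(0,1)$. Given a rational subspace $S\subset\R^n$ orthogonal to the all-ones vector, and an integer $r\ge1$, it is NP-hard to distinguish the following cases.
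\begin{itemize}
\item[] \textup{YES:} some $z\in\{0,1\}^n$ with exactly $r$ ones satisfies $\mathrm{dist}(z,S)^2\le\varepsilon r$.
\item[] \textup{NO:} every $u\in S$ satisfies $\#\{i:|u_i|>1\}\le\varepsilon(\|u\|_2^2+r)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $J=\lceil48/\varepsilon\rceil$ and, for $j\in[J]$, put
\[
q_j=2^{-j},\qquad \bar q=\frac J{\sum_{l=1}^J2^l},\qquad p_j=\frac{\bar q}{Jq_j}.
\]
The $p_j$ sum to one. Apply Lemma~\ref{lem:decode} with $\delta=\sqrt\varepsilon/2$, with $M=\sqrt{2/(\varepsilon\bar q)}$, and with $\varepsilon\bar q$ in place of $\varepsilon$.

Draw $j$ with probability $p_j$. Given $j$, draw independent bits $x_1,\dots,x_A$ with mean $q_j$. All probabilities are rational, so the law of $(j,x)$ is uniform on a multiset $\Omega$ of constant size. For $a\in\R^A$, define
\[
\xi_a(j,x)=\sum_{i=1}^Aa(i)(x_i-q_j).
\]
Index the coordinates of $\R^n$ by $V\times\Omega$, and set
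\begin{equation}\label{eq:S}
S=\big\{(\xi_{a_v}(j,x))_{v\in V,\,(j,x)\in\Omega}:(a_v)\in\mathcal H\big\},\qquad r=\bar qn.
\end{equation}
A basis of $S$ is computable in polynomial time. Since $\E\xi_a=0$, the subspace is orthogonal to the all-ones vector. Since $\Pr(x_i=1)=\bar q$, the number $r$ is an integer.

In the YES case, let $a_v$ be the basis vector with index $\ell(v)$, and put $z_{v,j,x}=x_{\ell(v)}$. Then $z$ has $r$ ones. It differs from an element of $S$ by $q_j$ in the coordinate $(v,j,x)$. Hence
\[
\mathrm{dist}(z,S)^2\le n\sum_jp_jq_j^2=\frac rJ\sum_jq_j\le\varepsilon r .
\]

For the NO case, we claim that every $a$ that is not peaked satisfies
\begin{equation}\label{eq:weak}
\Pr(|\xi_a|>1)\le\varepsilon\,\E\xi_a^2 .
\end{equation}
We may assume $\tau:=\|a\|_2>0$. We have $\E\xi_a^2=\tau^2\sum_jp_jq_j(1-q_j)\ge\tau^2\bar q/2$. If $\tau>M$, the right side of \eqref{eq:weak} exceeds $1$. Otherwise $\|a\|_\infty\le\delta$. With $s_j=\tau^2q_j$, conditional independence gives
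\[
\E[\xi_a^4\mid j]\le3s_j^2+q_j\sum_ia(i)^4\le3s_j^2+\delta^2s_j .
\]
By Markov's inequality,
\[
\Pr(|\xi_a|>1\mid j)\le\min\{1,3s_j^2\}+\delta^2s_j\le s_j\big(3\min\{s_j,s_j^{-1}\}+\delta^2\big).
\]
The $s_j$ form a geometric sequence with ratio $1/2$, so $\sum_j\min\{s_j,s_j^{-1}\}\le4$. Also $p_js_j=\tau^2\bar q/J$ for every $j$. Averaging over $j$ gives
\[
\Pr(|\xi_a|>1)\le\tau^2\bar q\Big(\frac{12}J+\delta^2\Big)\le\frac{\varepsilon\tau^2\bar q}2,
\]
which proves \eqref{eq:weak}.

Now let $u\in S$ come from $(a_v)\in\mathcal H$. By \eqref{eq:weak}, the blocks with $a_v$ not peaked contain at most $\varepsilon\|u\|_2^2$ entries of modulus greater than $1$. The peaked blocks contain at most $\varepsilon\bar q|V||\Omega|=\varepsilon r$ entries in total. This completes the proof.
\end{proof}

\subsection{The Sharp Threshold}
By a least squares loss we mean $f(X)=\frac12\|\mathcal A(X)-B_0\|_F^2$ on $\R^{n\times n}$, where the linear map $\mathcal A$ and the matrix $B_0$ are rational and given explicitly.

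Suppose that $\mu<L$ are squares of positive rationals, and let $0<y_0\le y_1\le\omega_g(L)/L$ be rational. Let $S\subset\R^n$ be a rational subspace orthogonal to the all-ones vector. Let $P$ be the orthogonal projection of $\R^{n\times n}$ onto $\{\diag(u):u\in S\}$, so that $P(I)=0$. With $\mathcal A=\sqrt L\,(\mathrm{Id}-P)+\sqrt\mu\,P$, define
\begin{equation}\label{eq:loss}
f(X)=\frac12\|\mathcal A(X-y_0I)\|_F^2=\frac L2\|X-y_0I\|_F^2-\frac{L-\mu}2\|P(X)\|_F^2 .
\end{equation}
This least squares loss has Hessian eigenvalues in $\{\mu,L\}$, and $\nabla f(0)=-Ly_0I$. The next lemma bounds $F$ from below at all matrices, whether diagonal or not.

\begin{lemma}\label{lem:lower}
Put $c=\mu/(L-\mu)$ and $\vartheta=y_0/y_1$. For $X\in\R^{n\times n}$, define $u\in S$ by $y_1\diag(u)=(1-\mu/L)P(X)$. Then
\[
F(X)\ge\underline F(X):=\frac{Ly_1^2}2\sum_{i=1}^n\Big[\min\{(\vartheta+u_i)^2,1\}+cu_i^2\Big].
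\]
For rational $X$, the number $\underline F(X)$ is computable exactly in polynomial time.
\end{lemma}

\begin{proof}
Splitting $X-y_0I$ along the range and the kernel of $P$ gives
\[
f(X)=\frac L2\|X-y_0I-y_1\diag(u)\|_F^2+\frac{Lcy_1^2}2\|u\|_2^2 .
\]
By Mirsky's inequality, $F(X)\ge\sum_i\psi(y_1|\vartheta+u_i|)+Lcy_1^2\|u\|_2^2/2$. It remains to show that $\psi(y)\ge\frac L2\min\{y^2,y_1^2\}$.

Let $y\le y_1$. Since $g(z)\ge\omega_g(L)z-Lz^2/2$, we have
\[
\frac L2(z-y)^2+g(z)\ge\frac L2y^2+(\omega_g(L)-Ly)z\ge\frac L2y^2 .
\]
Let $y>y_1$. For $z\ge0$, the number $z'=(z-y+y_1)_+$ satisfies $g(z')\le g(z)$ and $|z'-y_1|\le|z-y|$. Hence $\psi(y)\ge\psi(y_1)\ge Ly_1^2/2$. The last assertion holds because $P$ is rational.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{thm:hard}
Fix an admissible penalty $g$, numbers $0<\mu<L$, and $0<b<b^*$. There is $\Gamma>0$ such that the following holds for every $\varepsilon\in(0,\Gamma)$. Given an integer $r\ge1$ and a least squares loss $f$ with Hessian eigenvalues in $[\mu,L]$ and $\|\nabla f(0)\|_{\rm op}\le\omega_g(L)$, it is NP-hard to distinguish the following cases.
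\begin{itemize}
\item[] \textup{YES:} some diagonal $Z$ of rank $r$ satisfies $f(Z)+bR(Z)\le f(0)-\Gamma r$.
\item[] \textup{NO:} every $X$ satisfies $f(X)+R(X)\ge f(0)-\varepsilon r$.
\end{itemize}
Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a $b$-optimal matrix for all such losses.
\end{theorem}

\begin{proof}
Since $b<b^*$, there is $x>0$ with $\omega_g(L)x-\mu x^2/2>bg(x)$. The function $\omega_g$ is concave, hence continuous. We may therefore shrink $[\mu,L]$ slightly so that its endpoints are squares of rationals and this inequality persists. Choose rationals $0<y_0<y_1\le\omega_g(L)/L$ such that
\[
2\Gamma:=Ly_0x-\frac\mu2x^2-bg(x)>0 .
\]
Let $c$ and $\vartheta<1$ be as in Lemma~\ref{lem:lower}, and put $C_0=1+2/c$. Choose $\varepsilon_0\in(0,1)$ so small that
\begin{equation}\label{eq:eps0}
\frac{Lx^2\varepsilon_0}2\le\Gamma,\qquad \frac{C_0\varepsilon_0}{(1-\vartheta)^2}\le\frac c2,\qquad \frac{Ly_1^2C_0\varepsilon_0}2\le\varepsilon .
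\end{equation}
Take an instance $(S,r)$ of Theorem~\ref{thm:flat} with parameter $\varepsilon_0$, and define $f$ by \eqref{eq:loss}.

In the YES case, let $Z=x\,\diag(z)$. Then $\|P(Z)\|_F^2\ge(1-\varepsilon_0)x^2r$, and
\[
f(Z)+bR(Z)-f(0)\le r\Big(-Ly_0x+\frac\mu2x^2+\frac{Lx^2\varepsilon_0}2+bg(x)\Big)\le-\Gamma r .
\]

In the NO case, consider the scalar function
\[
H(s)=\min\{(\vartheta+s)^2,1\}-\vartheta^2-2\vartheta s+cs^2 .
\]
For $|s|\le1-\vartheta$ it equals $(1+c)s^2$. For every $s$ it satisfies $H(s)\ge cs^2-2|s|-1\ge cs^2/2-C_0$. Let $X$ be arbitrary, and let $u\in S$ be as in Lemma~\ref{lem:lower}. Then
\begin{align*}
\underline F(X)-f(0)&\overset{(a)}{=}\frac{Ly_1^2}2\sum_iH(u_i)
\ge\frac{Ly_1^2}2\Big[\frac c2\|u\|_2^2-C_0\,\#\{i:|u_i|>1-\vartheta\}\Big]\\
&\overset{(b)}{\ge}\frac{Ly_1^2}2\Big[\Big(\frac c2-\frac{C_0\varepsilon_0}{(1-\vartheta)^2}\Big)\|u\|_2^2-C_0\varepsilon_0r\Big]\overset{(c)}{\ge}-\varepsilon r .
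\end{align*}
Here $(a)$ uses $f(0)=nLy_1^2\vartheta^2/2$ and $\sum_iu_i=0$. Inequality $(b)$ is the NO case of Theorem~\ref{thm:flat} applied to $u/(1-\vartheta)$, and $(c)$ follows from \eqref{eq:eps0}. Since $F\ge\underline F$, the first assertion is proved.

Finally, let $\hat X$ be a rational $b$-optimal matrix. In the YES case, $\underline F(\hat X)\le F(\hat X)\le f(0)-\Gamma r$. In the NO case, $\underline F(\hat X)\ge f(0)-\varepsilon r$. Evaluating $\underline F(\hat X)$ therefore separates the two cases in polynomial time.
\end{proof}

\subsection{Rank Identification}
The rank of the limit of a reweighted method can be identified in finitely many steps \cite{WWY}. Theorem~\ref{thm:hard} implies that the rank of a global minimizer is hard even to estimate. It also shows that the factor $\kappa$ in Corollary~\ref{cor:rankalg} is sharp.

\begin{corollary}\label{cor:rankhard}
Fix $0<\mu<L$, and consider least squares losses with Hessian eigenvalues in $[\mu,L]$. Then the following statements hold.
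\begin{itemize}
\item[(i)] For fixed $p\in[0,1)$ and $\lambda>0$, it is NP-hard to approximate the rank of a global minimizer of $f+\lambda\|\cdot\|_p^p$ within any constant factor.
\item[(ii)] For fixed $b\in[1,\kappa)$, there is $\varepsilon_1>0$ such that it is NP-hard, given $f$ and $r$, to find $X$ with $\Rank(X)\le br$ and $f(X)\le\min_{\Rank(Z)\le r}f(Z)+\varepsilon_1r$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Choose $1<b<\kappa^{1-p}$, and apply Theorem~\ref{thm:hard} to $g(x)=(\lambda/b)x^p$. Let $X^*$ minimize $f+bR=f+\lambda\|\cdot\|_p^p$. Strong convexity and the bound on $\nabla f(0)$ give
\[
f(X^*)\ge f(0)-\omega_g(L)^2\,\Rank(X^*)/(2\mu).
\]
In the YES case it follows that $\Rank(X^*)\ge2\mu\Gamma r/\omega_g(L)^2$.

In the NO case,
\[
f(0)\ge f(X^*)+bR(X^*)\ge f(0)-\varepsilon r+(b-1)R(X^*),
\]
so $R(X^*)\le\varepsilon r/(b-1)$. If $p>0$, vary one positive singular value $\sigma$ of $X^*$ and apply the second-order optimality condition. This gives $\lambda p(1-p)\sigma^{p-2}\le L$, so $\sigma$ is bounded below by a positive constant. Hence, for each $p\in[0,1)$, we have $\Rank(X^*)\le C\varepsilon r$ with $C$ independent of $\varepsilon$. Since $\varepsilon$ can be arbitrarily small, (i) follows.

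(ii) Apply Theorem~\ref{thm:hard} to $R=\Rank$, for which $b^*=\kappa$. Take $\varepsilon=\varepsilon_1=\Gamma/3$. In the YES case, the required matrix has $f(X)\le f(0)-br-2\Gamma r/3$. In the NO case, every matrix of rank at most $br$ has $f(X)\ge f(0)-br-\Gamma r/3$. Evaluating $f(X)$ separates the cases.
\end{proof}

\begin{remark}
The YES solutions are diagonal, and the NO bounds hold for all matrices. Restricting \eqref{eq:loss} to diagonal matrices therefore proves Theorem~\ref{thm:hard} and Corollary~\ref{cor:rankhard} for vectors as well, with the penalty $\sum_ig(|x_i|)$ and with sparsity in place of rank.
\end{remark}

\subsection{The Multiplicative Approximation Ratio}
A single bias suffices to show that Theorem~\ref{thm:alg}(ii) is optimal up to an absolute constant.

\begin{theorem}\label{thm:ratio}
Fix an admissible penalty $g$, numbers $0<\mu<L$, and $1\le\alpha<\alpha^*/8$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns $\hat X$ with $F(\hat X)\le\alpha\min F$ for all least squares losses with Hessian eigenvalues in $[\mu,L]$.
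\end{theorem}

\begin{proof}
As before, we may assume that $\mu$ and $L$ are squares of rationals. Choose positive rationals $x$ and $y\le\omega_g(L)/L$ such that $W:=g(x)/x+\mu x/2$ satisfies $8\alpha W<Ly$. Then
\[
Ly\le\omega_g(L)\le W+Lx/2\le Ly/8+Lx/2,
\]
so $q:=y/x<1$. Let $c=\mu/(L-\mu)$, and choose $\varepsilon\in(0,1)$ with $8\alpha W<(1-\varepsilon)Ly$.

Apply Lemma~\ref{lem:decode} with this $\varepsilon$, with $\delta=1/5$, and with $M\ge1$ such that $cq(1-q)M^2\ge1$. Build $S$ as in \eqref{eq:S}, now using independent bits with the single mean $q$. Define $f$ by \eqref{eq:loss} with $y_0=y_1=y$.

In the YES case, the vector $z$ from the proof of Theorem~\ref{thm:flat} has $qn$ ones, and $z-q\mathbf 1\in S$. Hence
\[
F(x\,\diag(z))=n\Big(\frac\mu2x^2q(1-q)+qg(x)\Big)\le nyW .
\]

For the NO case, we claim that every $a$ that is not peaked satisfies
\begin{equation}\label{eq:quarter}
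\E\big[\min\{(1+\xi_a)^2,1\}+c\,\xi_a^2\big]\ge\tfrac14 .
\end{equation}
If $\|a\|_2>M$, the second term alone is at least $1$. Otherwise $\|a\|_\infty\le1/5$. With $s=\E\xi_a^2$, we then have $|\E\xi_a^3|\le s/5$ and $\E\xi_a^4\le3s^2+s/25$. Thus $U=(1+\xi_a)^2$ satisfies
\[
\E U=1+s,\qquad \E U^2\le1+7s+3s^2\le4(1+s)^2 .
\]
For $h=1/(2(1+s))\le1$, we have $\min\{U,1\}\ge\min\{hU,1\}\ge hU-h^2U^2/4$. Taking expectations proves \eqref{eq:quarter}.

Summing \eqref{eq:quarter} over the blocks that are not peaked gives
\[
\underline F(X)\ge(1-\varepsilon)nLy^2/8>\alpha nyW\qquad\text{for every }X.
\]
In the YES case, the output of the algorithm satisfies $\underline F(\hat X)\le F(\hat X)\le\alpha nyW$. Evaluating $\underline F(\hat X)$ separates the two cases.
\end{proof}

\section{Conclusion}
We have determined the penalty factor that efficient methods can guarantee for Schatten-$p$ regularization of a smooth, strongly convex loss. Assuming $\mathrm P\ne\mathrm{NP}$, the threshold is $\kappa^{1-p}$, and it is the same for least squares as for general losses. Reweighted nuclear norm minimization with one final thresholding step achieves every factor above it. The weight placed on the zero singular values sets the guarantee, which gives a quantitative reason for the freezing strategy of \cite{WWY}.

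Some questions remain open. Our guarantee is for the weights in Algorithm~\ref{alg}, and we make no claim about the update rule of \cite{WWY} itself. The multiplicative ratio is determined only up to a factor of $8$. Finally, Assumption~\ref{asm} fails for matrix completion, because a rank-one matrix can be supported on unobserved entries, so that problem needs a different analysis.

\end{document}
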